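\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\begin{frontmatter}
\title{Compressive Sampling of Fourier and Typical Polynomial Chaos Expansions without the Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guarantees for recovering an $s$-sparse expansion in $P$ basis functions by $\ell_1$-minimization ask for order $s\log P$ point samples. Sampling strategies for Polynomial Chaos (PC) expansions aim to reduce the coherence, which multiplies this count. We show that the logarithm itself can be removed by changing only the sample points. For trigonometric expansions in any dimension, and for the discrete Fourier transform of any length, we construct a random set of at most $C\beta s$ points, with $C$ absolute and $\beta\ge1$. For any given support of size $s$, with probability at least $1-e^{-\beta}$, $\ell_1$-minimization recovers every expansion on that support. For PC expansions with a uniformly random support, $O(s)$ samples suffice in two regimes: Hermite or Legendre polynomials of fixed order in any dimension, and Legendre polynomials of any order in a fixed dimension when $s\le P^{1-\eta}$. There, errors are amplified by at most $O(P^\epsilon)$, and the constants depend on $\epsilon>0$ and on the fixed parameters. In contrast, for fixed order, dimension $d$ and $s=\lfloor d^\eta\rfloor$ with $0<\eta<1$, standard and coherence-optimal sampling need order $s\log P$ samples. Our constants are large, and the results concern the order of growth.
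\end{abstract}
\end{frontmatter}

\section{Introduction}

The cost of propagating uncertainty through a computational model is usually measured by the number of times the model is run. Let the inputs be a random vector $\bm\Xi\in\R^d$ with density $f$, and let $u(\bm\Xi)$ be a scalar output. A Polynomial Chaos (PC) surrogate has the form
\[
u(\bm\Xi)\approx\sum_{k}c_k\psi_k(\bm\Xi),
\]
where the sum runs over $P$ polynomials that are orthonormal with respect to $f$. Runs at the points $\bm\xi^{(1)},\dots,\bm\xi^{(N)}$ give a data vector $\bm u$ and a matrix $\bm\Psi(i,k)=\psi_k(\bm\xi^{(i)})$. When only $s\ll P$ coefficients matter, they are commonly estimated from
\begin{equation}\label{eq:bp}
\min_{\bm c}\|\bm c\|_1\quad\text{subject to}\quad\|\bm W(\bm u-\bm\Psi\bm c)\|_2\le\delta,
\end{equation}
with a positive diagonal matrix $\bm W$ and a tolerance $\delta$ \cite{DO}. Since the user chooses the points, one would like to know how small $N$ can be for the best choice.

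For independent points, Cand\`es and Plan \cite{CP} show that a given $s$-sparse vector is recovered with probability at least $1-5/P-e^{-\beta}$ once
\begin{equation}\label{eq:cp}
N\ge C(1+\beta)\,\mu\,s\log P,
\end{equation}
where $\mu$ is the coherence. This extends the theorem of Cand\`es, Romberg and Tao \cite{CRT} on Fourier samples, for which $\mu=1$. Rauhut and Ward \cite{RW} reduced $\mu$ for Legendre polynomials by Chebyshev sampling. Hampton and Doostan \cite{HD} identified the distribution that minimizes $\mu$, called {\it coherence-optimal}, and compared sampling schemes on expansions with uniformly random support. Later strategies and weighted formulations \cite{JNZ,Ad,ACDM} change the factor $\mu s$ and keep at least one logarithm.

There are good reasons to regard that logarithm as the price of $\ell_1$-minimization. Order $s\log(P/s)$ measurements are needed to recover all supports at once \cite[Ch.~10]{FR}, and Gaussian matrices need as many for a single vector \cite{DT09}. Recent work gives a criterion for other matrices to share the Gaussian phase transition \cite{Proj}. It also gives recovery of random supports of size proportional to $N$ from a fixed fraction of the rows of a flat unitary matrix, with a constant depending on that fraction \cite{Chen}. The results known to us that use $O(s)$ point samples for arbitrarily large $P/s$ need nonnegative coefficients \cite{DT05}, spikes that are all separated by order $1/s$ of the domain \cite{CFG}, or a different decoder, such as Prony's method or peeling \cite{PR}.

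\subsection{Contributions of This Work}

We keep problem (\ref{eq:bp}) and introduce a scheme with dependent points, which we call {\it multiscale sampling}.

Our first result, Theorem~\ref{thm:fourier}, removes the logarithm for Fourier measurements. It applies to any given support and to arbitrary complex coefficients, and its constant is absolute. The number of samples does not depend on $P$, so the basis need not be truncated at all. A version for Chebyshev expansions, in terms of weighted sparsity, follows.

Our second result carries this to the two bases studied in \cite{HD}. For a uniformly random support, $O(s)$ samples suffice for Hermite and Legendre expansions of fixed order (Theorem~\ref{thm:dim}), and for Legendre expansions in fixed dimension with $s\le P^{1-\eta}$ (Theorem~\ref{thm:order}). At fixed order $p\ge2$, some restriction on the support is unavoidable (Theorem~\ref{thm:worst}).

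Our third result, Theorem~\ref{thm:lower}, shows that the logarithm in (\ref{eq:cp}) is really needed by coherence-optimal sampling at fixed order when $s=\lfloor d^\eta\rfloor$, $0<\eta<1$. Minimizing the coherence can therefore miss the smallest number of samples by an unbounded factor.

Several ingredients come from earlier work. Barvinok, Lee and Novik \cite{BLN} clustered the vertices of centrally symmetric polytopes so that most subsets of a fixed size span faces, however many vertices there are. Our certificate interpolates with a kernel and its derivatives, as in \cite{CFG}. Our points are cut-and-project sets of the kind used by Matei and Meyer \cite{MM}, thinned by sets with small Fourier coefficients \cite{AIKPS}. Treating collisions in rounds of decreasing size is familiar from sparse Fourier algorithms \cite{HIKP}. The new step is to combine all rounds into a single certificate for (\ref{eq:bp}) at total cost $O(s)$.

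Section~\ref{sec:problem} fixes the setting and Section~\ref{sec:background} collects background. Section~\ref{sec:sampling} defines the sampling methods and states the theorems, which are proved in Section~\ref{sec:proofs}.

\section{Problem Statement and Solution Approach}\label{sec:problem}

The inputs are independent and either all standard normal (Hermite) or all uniform on $[-1,1]$ (Legendre). The basis of total order $p\ge1$ consists of the $P=\binom{p+d}{d}$ orthonormal products
\[
\psi_k(\bm\xi)=\prod_{i=1}^d\psi_{k_i}(\xi_i),\qquad k\in\{0,1,\dots\}^d,\quad\|k\|_1\le p.
\]

\subsection{Recovery on a Support}

A {\it design} is a list of points together with weights. We call it {\it $\Gamma$-stable on} an index set $S$ if, for all $\bm c\in\R^P$ and all data with $\|\bm W(\bm u-\bm\Psi\bm c)\|_2\le\delta$, each solution $\hat{\bm c}$ of (\ref{eq:bp}) obeys
\[
\|\hat{\bm c}-\bm c\|_1\le\Gamma\left(\|\bm c_{S^c}\|_1+\delta\right).
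\]
In particular, every expansion supported on $S$ is recovered exactly from exact data. Our designs depend on the size of $S$ but not on $S$.

\subsection{Approach}

Recovery follows from a {\it certificate}: a combination of the rows of $\bm\Psi$ that takes prescribed signs on $S$ and has modulus below one elsewhere. With independent samples, its entries off $S$ behave like noise, and controlling their maximum costs a logarithm.

We instead map the frequencies linearly into a torus of fixed dimension $D$, and choose the points so that each row is a trigonometric monomial of low degree on that torus. A smooth function with a peak at each element of $S$ then controls all other frequencies at once. A box of $O(s)$ monomials resolves most of $S$. The rest is treated at scales $j=1,2,\dots$, each twice as fine as the last. The fraction of $S$ that reaches scale $j$ decays almost like $2^{-jD/2}$, while the cost of protecting the coarser peaks grows at a rate independent of $D$. For $D\ge24$ the costs are summable.

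\medskip
\noindent{\bf Notation:} We write $e(t)=\exp(2\pi\mathrm it)$ and $\T=\R/\Z$. For $z\in\T^D$, $|z|$ is the Euclidean distance to $\Z^D$. A set in $\R^d$ is $\Delta$-separated if its points are at mutual distance at least $\Delta$ in the maximum norm. The letters $c,C$ denote positive constants that may change from line to line.

\section{Definitions and Background}\label{sec:background}

\subsection{Sampling Definitions}

Let $B(\bm\xi)=\max_k|\psi_k(\bm\xi)|$ and $\mu_\star=\E B^2(\bm\Xi)$. Standard sampling draws independent points from $f$. Coherence-optimal sampling \cite{HD} draws them from $B^2f/\mu_\star$ and uses the weight $\sqrt{\mu_\star}/B$. The weighted basis is then orthonormal and bounded by $\sqrt{\mu_\star}$. For Legendre polynomials $\mu_\star\le3^d$ \cite{RW,HD}. For both bases and every integer $r\ge1$,
\begin{equation}\label{eq:mu}
1\le\mu_\star\le\E B^4\le\Big(\sum_k\E\psi_k^{4r}\Big)^{1/r}\le C_{p,r}P^{1/r},
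\end{equation}
because $B\ge\psi_0=1$ and each $\psi_k$ has at most $p$ nonconstant factors.

\subsection{Filter Definition}

Let $T\ge1$ and $0<\omega<1$. A {\it $(T,\omega)$-filter} is a smooth function $g$ on $\T$ such that
\begin{equation}\label{eq:filter}
\hat g(0)=1,\qquad|\hat g(m)|\le\frac{C_0\,\omega}{(1+|m|/T)^2}\quad(m\ne0),\qquad\operatorname{meas}\{g\ne0\}\le\frac{C_0\log(2T/\omega)}{\omega^2T}.
\end{equation}
Lemma~\ref{lem:filter} shows that filters exist for an absolute constant $C_0$.

\subsection{A Convergence Theorem}

We use the following combination of the restricted isometry bound for bounded orthonormal systems with the robust null space property.

\begin{thm}[{\cite[Theorems 12.31 and 6.13]{FR}}]\label{thm:rip}
Let $\bm A=\bm W\bm\Psi$ be formed from $m\ge C\mu_\star t\log^4P$ coherence-optimal samples, where $1\le t\le P/2$ and $C$ is absolute. With probability at least $1-P^{-\log^3P}$, every $\bm h\in\R^P$ and every set $E$ of at most $t$ indices satisfy
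\[
\|\bm h_E\|_2\le t^{-1/2}\|\bm h\|_1+Cm^{-1/2}\|\bm A\bm h\|_2 .
\]
\end{thm}

\section{Sampling Methods}\label{sec:sampling}

\subsection{Multiscale Sampling of Trigonometric Expansions}

\subsubsection{Multiscale Sampling Method}\label{sec:method}

The parameters are integers $s\ge1$ and $D\ge24$, and a number $\Delta\ge1$. Two constants depending only on $D$, a large $K$ and a small $\omega$, are fixed in Section~\ref{sec:key}. Put
\[
b=D/2-2,\qquad J=\lfloor b^{-1}\log_2s\rfloor,\qquad F_j=2^j(Ks)^{1/D},\qquad T_j=2^{(D+8)j},
\]
and let $g_j$ be a $(T_j,\omega8^{-j})$-filter.
\begin{enumerate}
\item For $j=0,\dots,J$, draw $v_j\in\T^D$ and $t_j\in\T$ uniformly and independently. Let
\[
\Omega=\bigcup_{j=0}^J\{n\in\Z^D:\ \|n\|_\infty\le F_j,\ g_j(n\cdot v_j+t_j)\ne0\}.
\]
\item If $|\Omega|$ exceeds ten times its expectation, replace $\Omega$ by $\{0\}$.
\item Independently, draw $H\in\R^{D\times d}$ with independent entries uniform on $[0,1/\Delta]$. Return the points $\theta_n=H^Tn$, $n\in\Omega$.
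\end{enumerate}
We denote this list by $\Theta(s,D,\Delta)$. Each $n\cdot v_j+t_j$ is uniform on $\T$. By (\ref{eq:filter}), scale $j$ therefore contributes at most $C(3F_j)^D2^{7j}/T_j\le Cs2^{-j}$ points in expectation. Since also $b\ge D/3$, we always have
\begin{equation}\label{eq:size}
|\Omega|\le Cs,\qquad\|\theta_n\|_\infty\le DF_J/\Delta\le Cs^{4/D}/\Delta,
\end{equation}
with $C$ depending only on $D$.

\subsubsection{Theorem}

\begin{thm}\label{thm:fourier}
There is an absolute constant $C$ with the following property. Let $d,s\ge1$ and $\beta\ge1$. In each setting below there is a random set of at most $C\beta s$ points such that, for each fixed $S$ of the stated size, the following holds with probability at least $1-e^{-\beta}$. Every coefficient sequence supported on $S$ is the unique sequence of least $\ell_1$-norm that gives its values at those points.
\begin{enumerate}
\item[(i)] Series $\sum_{k\in\Z^d}c_ke(k\cdot\theta)$ on $\T^d$ with summable complex coefficients, and $|S|\le s$.
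\item[(ii)] Discrete Fourier transforms $\sum_{k=0}^{P-1}c_ke(kx/P)$, $x\in\{0,\dots,P-1\}$, of any length $P$, and $|S|\le s$.
\item[(iii)] Chebyshev series $\sum_kc_k\prod_i\cos(k_i\arccos\xi_i)$ on $[-1,1]^d$ with summable coefficients, and $\sum_{k\in S}2^{\|k\|_0}\le s$.
\end{enumerate}
\end{thm}

In (iii), $\|k\|_0$ counts the nonzero entries of $k$. In terms of orthonormal Chebyshev polynomials, that part concerns $\ell_1$-minimization with the weights $\|\psi_k\|_\infty$ and the corresponding weighted sparsity, as in \cite{Ad}.

\subsection{Multiscale Sampling of Hermite and Legendre Expansions}

\subsubsection{Sampling Method}\label{sec:pcmethod}

We take $\lceil\beta\rceil$ independent multiscale lists and map them to the input domain as follows.
\begin{itemize}
\item For fixed order $p$, use $\Theta(2^ps,D,1)$, the map $\xi_i=L\cos(2\pi\theta_i)$, and the constant weight $w=\psi_1(L)^{-p}$. Here $L=1$ for Legendre polynomials, and $L$ is a large constant for Hermite polynomials.
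\item For Legendre polynomials in fixed dimension $d$, use $\Theta(2^ds,D,\Delta)$ with $\Delta$ a small power of $P$, the map $\xi_i=\sin(2\pi\theta_i)$, and the weight $w=(\sqrt\pi/2)^d\prod_i(1-\xi_i^2)^{1/4}$.
\end{itemize}
In both cases we add $s$ coherence-optimal samples, which take care of a small exceptional part of the support. The proofs specify $D$, $L$ and $\Delta$. If $P$ is below a threshold depending only on the fixed parameters, we instead use $P$ points for which $\bm\Psi$ is invertible, with unit weights.

\subsubsection{Theorems}

In the next two theorems, $S$ is a uniformly random set of $s$ of the $P$ indices, independent of the design.

\begin{thm}\label{thm:dim}
Fix $p\ge1$ and $\epsilon>0$, and consider the Hermite or Legendre basis. There are $C,a>0$, depending only on $p$ and $\epsilon$, such that for all $d\ge1$, $1\le s\le P$ and $\beta\ge1$, the design above has $N\le C\beta s$ points and is $CP^\epsilon$-stable on $S$ with probability at least $1-e^{-\beta}-CP^{-a}$.
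\end{thm}

\begin{thm}\label{thm:order}
Fix $d\ge1$, $0<\eta<1$ and $\epsilon>0$, and consider the Legendre basis. There are $C,a>0$, depending only on $d$, $\eta$ and $\epsilon$, such that for all $p\ge1$, $1\le s\le P^{1-\eta}$ and $\beta\ge1$, the design above has $N\le C\beta s$ points and is $CP^\epsilon$-stable on $S$ with probability at least $1-e^{-\beta}-CP^{-a}$.
\end{thm}

\noindent{\bf Remark:} Some growth of the stability factor is to be expected, since $\ell_1/\ell_1$ recovery with a bounded factor needs order $s\log(P/s)$ measurements for any decoder \cite{DIPW}.

\medskip
Unlike Theorem~\ref{thm:fourier}, Theorem~\ref{thm:dim} cannot hold for every given support, even when $s=2$.

\begin{thm}\label{thm:worst}
Let $p\ge2$, in the Hermite or Legendre basis. For every random design of at most $N$ points, there is an $i\le d$ such that (\ref{eq:bp}) with $\delta=0$ recovers $u=1+\psi_2(\xi_i)$ with probability at most $6^N/d$.
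\end{thm}

\subsection{Standard and Coherence-optimal Sampling}

The last theorem concerns the random expansions on which the samplers of \cite{HD} were compared. Theorem~\ref{thm:dim} recovers the same expansions from $O(s)$ samples.

\begin{thm}\label{thm:lower}
Fix $p\ge1$ and $0<\eta<1$, in the Hermite or Legendre basis. Let $\bm c$ have a uniformly random support of size $s=\lfloor d^\eta\rfloor$ and independent symmetric signs. There is $c_1>0$, depending only on $p$ and $\eta$, such that for all large $d$, problem (\ref{eq:bp}) with $\delta=0$ and $N\le c_1s\log P$ standard or coherence-optimal samples recovers $\bm c$ with probability less than $1/2$.
\end{thm}

\section{Proofs}\label{sec:proofs}

We first construct the certificate on $\T^D$, which gives Theorem~\ref{thm:fourier}. We then transfer it to polynomials, and end with the two lower bounds.

\subsection{Key Multiscale Lemmas}\label{sec:key}

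Constants in this subsection depend at most on $D$.

\begin{lem}\label{lem:filter}
For an absolute $C_0$, a $(T,\omega)$-filter exists for all $T\ge1$ and $0<\omega<1$.
\end{lem}
\begin{proof}
Let $q=\lfloor4\omega^{-2}\log(8T/\omega)\rfloor+1$, and let $x_1,\dots,x_q$ be independent and uniform on $\T$. For $m\ne0$, Hoeffding's inequality gives $\Prob(|q^{-1}\sum_re(-mx_r)|>\omega)\le4e^{-q\omega^2/4}$. By a union bound we can fix the $x_r$ so that these averages have modulus at most $\omega$ for all $0<|m|\le T/\omega$.

Fix a smooth probability density $\chi$ supported in $[0,1]$, and let $g$ be the periodization of $q^{-1}\sum_rT\chi(T(x-x_r))$. Its support has measure at most $q/T$, and $\hat g(m)=\hat\chi(m/T)\,q^{-1}\sum_re(-mx_r)$. The bound $|\hat\chi(x)|\le C(1+|x|)^{-3}$ now gives (\ref{eq:filter}), since $(1+|m|/T)^{-1}\le\omega$ when $|m|>T/\omega$.
\end{proof}

For $\lambda\in\R^d$ let $z_\lambda=H\lambda\bmod\Z^D$, so that
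\begin{equation}\label{eq:dual}
e(\lambda\cdot\theta_n)=e(n\cdot z_\lambda).
\end{equation}
A uniform variable on an interval of length $l$ has density at most $1+1/l$ modulo one. Condition on all columns of $H$ except one at which $|\lambda_i-\lambda_i'|$ is largest. This gives, for $\lambda\ne\lambda'$,
\begin{equation}\label{eq:pair}
\Prob(|z_\lambda-z_{\lambda'}|<r)\le\big(2r(1+\Delta/\|\lambda-\lambda'\|_\infty)\big)^D.
\end{equation}

Fix a nonempty $\Delta$-separated set $\Sigma\subset\R^d$ with $|\Sigma|\le s$. For pairs in $\Sigma$, the right side of (\ref{eq:pair}) is at most $(4r)^D$. Let $A\ge2$ be a constant and $r_j=A2^{-j/2}/F_0$. We assign scales to the elements of $\Sigma$, starting from $U_0=\Sigma$. Let $\Sigma_j$ consist of those $\lambda\in U_j$ for which
\begin{align}
|z_\lambda-z_{\lambda'}|&\ge r_j&&\text{for all }\lambda'\in\Sigma\setminus\{\lambda\},\label{eq:iso}\\
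|z_\lambda-z_{\lambda'}-mv_j|&\ge1/F_j&&\text{for all }\lambda'\in U_j\text{ and integers }0<|m|\le T_j,\label{eq:alias}
\end{align}
and put $U_{j+1}=U_j\setminus\Sigma_j$. Condition (\ref{eq:alias}) includes $\lambda'=\lambda$.

\begin{lem}\label{lem:scales}
If $K$ is large enough in terms of $A$ and $D$, then $U_{J+1}=\emptyset$ with probability at least $9/10$.
\end{lem}
\begin{proof}
Let $\mathcal G_j$ be the event $|U_j|\le s2^{-bj}$, which is certain for $j=0$. The expected number of elements of $\Sigma$ that violate (\ref{eq:iso}) is at most
\[
s^2(4r_j)^D=(4A)^DK^{-1}s\,2^{-(b+2)j}.
\]
The pair $(H,U_j)$ is independent of $v_j$, and $mv_j$ is uniform on $\T^D$ for $m\ne0$. Given $(H,U_j)$ in $\mathcal G_j$, the expected number of elements of $U_j$ that violate (\ref{eq:alias}) is thus at most
\[
|U_j|^2\cdot2T_j(2/F_j)^D\le2^{D+1}K^{-1}s\,2^{-(2b-8)j}.
\]
As $D\ge24$, we have $2b-8\ge b+2$. Markov's inequality gives
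\[
\Prob(\mathcal G_j\setminus\mathcal G_{j+1})\le2^b\big((4A)^D+2^{D+1}\big)K^{-1}4^{-j}.
\]
For large $K$ these bounds sum to at most $1/10$. Finally, $\mathcal G_{J+1}$ forces $U_{J+1}=\emptyset$, because $s2^{-b(J+1)}<1$.
\end{proof}

\begin{lem}\label{lem:cert}
There are $A,\omega,c$, depending only on $D$, such that the following holds whenever $K\ge(2A)^D$, $U_{J+1}=\emptyset$, and $\Omega$ was not replaced in Step 2. For all complex numbers $\sigma_\lambda$, $\lambda\in\Sigma$, of modulus one, there is $V(z)=\sum_{n\in\Omega}y_ne(n\cdot z)$ with $\|\bm y\|_2\le1$ and
\begin{equation}\label{eq:cert}
V(z_\lambda)=\sigma_\lambda\quad(\lambda\in\Sigma),\qquad|V(z)|\le1-c\min\Big\{1,\min_{\lambda\in\Sigma}|z-z_\lambda|^2\Big\}\quad(z\in\T^D).
\end{equation}
\end{lem}
\begin{proof}
Fix a smooth radial probability density $\varrho$ supported in the unit ball of $\R^D$, and let $\kappa(x)=\int\varrho(\zeta)e(\zeta\cdot x)\,d\zeta$. This is a real Schwartz function with $\kappa(0)=1$, $\nabla\kappa(0)=0$ and $\nabla^2\kappa(0)=-h_0I$ for some $h_0>0$. It has modulus below one away from the origin, so for some $c_0\in(0,1)$,
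\begin{equation}\label{eq:kappa}
|\kappa(x)|\le1-c_0\min\{1,|x|^2\}.
\end{equation}

{\it The form of $V$.} For $\lambda\in\Sigma_j$ let
\begin{align*}
\Phi_\lambda(z)&=F_j^{-D}\sum_{n\in\Z^D}\varrho(n/F_j)\,g_j(n\cdot v_j+t_j)\,e(n\cdot(z-z_\lambda))\\
&=\sum_{m\in\Z}\sum_{\ell\in\Z^D}\hat g_j(m)e(mt_j)\,\kappa\big(F_j(z-z_\lambda+mv_j+\ell)\big).
\end{align*}
The first line shows that the frequencies of $\Phi_\lambda$ lie in $\Omega$. The second follows by expanding $g_j$ and applying Poisson summation. We seek
\[
V=\sum_{j=0}^J\sum_{\lambda\in\Sigma_j}\big(\alpha_\lambda\Phi_\lambda+F_j^{-1}\alpha'_\lambda\cdot\nabla\Phi_\lambda\big),\qquad\alpha_\lambda\in\mathbb C,\quad\alpha'_\lambda\in\mathbb C^D,
\]
and write $M=\max_\lambda\max\{|\alpha_\lambda|,|\alpha'_\lambda|\}$.

For $\lambda\in\Sigma_j$ let $\mathcal B_\lambda$ be the open ball of radius $r_j/2\le1/4$ about $z_\lambda$. By (\ref{eq:iso}) these balls are disjoint, also across scales. On $\mathcal B_\lambda$ we use the local coordinate $x=F_j(z-z_\lambda)$ and define $R$ by
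\[
V(z)=\alpha_\lambda\kappa(x)+\alpha'_\lambda\cdot\nabla\kappa(x)+R(z).
\]
Outside the balls we put $R=V$.

{\it The remainder.} We claim that
\begin{equation}\label{eq:rem}
F_0^{-i}|\nabla^iR(z)|\le\epsilon_0M,\qquad\epsilon_0=C(A^{-6}+\omega),
\end{equation}
for $i=0,1,2$ inside the balls and $i=0$ outside, with $C$ independent of $A$, $\omega$ and $K$. Fix $z$ and $j$, and consider the points
\[
(x_0,x)=\big(m/T_j,\ F_j(z-z_\lambda+mv_j+\ell)\big)\in\R\times\R^D,\qquad(\lambda,m,\ell)\in\Sigma_j\times\Z\times\Z^D.
\]
Different triples give points at Euclidean distance at least one. This is clear if $|m-m'|>T_j$, and follows from (\ref{eq:alias}) if $0<|m-m'|\le T_j$. If $m=m'$, it follows from (\ref{eq:iso}) when $\lambda\ne\lambda'$, and from $F_j\ge1$ when $\lambda=\lambda'$.

The derivatives of $\kappa$ up to order three are bounded by $C(1+|x|)^{-D-6}$. Each triple therefore contributes at most $CM4^j|\hat g_j(m)|(1+|x|)^{-D-6}$ to the left side of (\ref{eq:rem}). By (\ref{eq:filter}) and the separation, the triples with $m\ne0$ contribute at most
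\[
CM4^j\omega8^{-j}\sum(1+|x_0|)^{-2}(1+|x|)^{-D-6}\le CM\omega2^{-j}.
\]
The triples with $m=0$ that belong to $R$ have $|x|\ge F_jr_j/2=A2^{j/2}/2$. They contribute at most $CM4^j(A2^{j/2})^{-6}=CMA^{-6}2^{-j}$. Summing over $j$ proves (\ref{eq:rem}).

{\it Interpolation.} The conditions $V(z_\lambda)=\sigma_\lambda$ and $\nabla V(z_\lambda)=0$ read
\[
\alpha_\lambda=\sigma_\lambda-R(z_\lambda),\qquad\alpha'_\lambda=(h_0F_j)^{-1}\nabla R(z_\lambda)\qquad(\lambda\in\Sigma_j).
\]
Since $R$ is linear in the coefficients and $F_j\ge F_0$, the right sides define an affine map with Lipschitz constant $C\epsilon_0$ in the norm $M$. For small $\epsilon_0$ it has a fixed point, which satisfies $M\le2$ and $|\alpha_\lambda-\sigma_\lambda|,|\alpha'_\lambda|\le C\epsilon_0$.

On $\mathcal B_\lambda$, the function $V-\sigma_\lambda\kappa(x)$ and its first two derivatives in $x$ are then bounded by $C\epsilon_0$. Its value and gradient vanish at $x=0$, so its modulus is at most $C\epsilon_0\min\{1,|x|^2\}$. Outside the balls, $|V|\le2\epsilon_0$. Choose $A$ large and $\omega$ small so that $C\epsilon_0\le c_0/2$ and $\epsilon_0\le1/4$. Then (\ref{eq:kappa}) and $F_j\ge1$ give (\ref{eq:cert}) with $c=c_0/2$. Parseval's identity gives $\|\bm y\|_2^2=\int_{\T^D}|V|^2\le1$.
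\end{proof}

We now fix $A$ and $\omega$ by Lemma~\ref{lem:cert}, and then $K\ge(2A)^D$ by Lemma~\ref{lem:scales}.

\begin{lem}\label{lem:main}
With probability at least $4/5$, the polynomials $V$ of Lemma~\ref{lem:cert} exist for all $\sigma$. If $\Lambda\supset\Sigma$ is a fixed finite $\tfrac12$-separated set, then with probability at least $7/10$ they exist and also satisfy
\[
|V(z_\lambda)|\le1-c\,\Delta^{-2}|\Lambda|^{-4/D}\qquad(\lambda\in\Lambda\setminus\Sigma).
\]
\end{lem}
\begin{proof}
By Markov's inequality, Step 2 replaces $\Omega$ with probability at most $1/10$. With Lemma~\ref{lem:scales} this gives the first claim. By (\ref{eq:pair}), two given elements of $\Lambda$ are mapped to distance less than $r$ with probability at most $(6\Delta r)^D$. Take $r=(6\Delta)^{-1}(10|\Lambda|^2)^{-1/D}$, apply a union bound, and use (\ref{eq:cert}).
\end{proof}

Since $3/10<e^{-1}$, at least one of $\lceil\beta\rceil$ independent lists has these properties with probability at least $1-e^{-\beta}$.

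\subsection{Proof of Theorem~\ref{thm:fourier}}

We may assume $S\ne\emptyset$. For (i), take $\lceil\beta\rceil$ copies of $\Theta(s,24,1)$ modulo $\Z^d$, and let $\Sigma=S$. Almost surely $k\mapsto z_k$ is injective on $\Z^d$ in each copy. Consider a copy for which the polynomials $V$ exist. Let $\bm h\in\ell_1(\Z^d)$ be a sequence whose series vanishes at all its points, and choose $\sigma$ with $\sigma_kh_k=|h_k|$ on $S$. By (\ref{eq:dual}),
\[
\sum_kh_kV(z_k)=\sum_{n\in\Omega}y_n\sum_kh_ke(k\cdot\theta_n)=0,\qquad\text{so}\qquad\|\bm h_S\|_1\le\sum_{k\notin S}|h_k||V(z_k)|.
\]
We have $|V(z_k)|<1$ off $S$. Hence $\bm h\ne0$ implies $\|\bm h_S\|_1<\|\bm h_{S^c}\|_1$, and so $\|\bm c+\bm h\|_1>\|\bm c\|_1$ for every $\bm c$ supported on $S$.

For (ii), take $d=1$ and replace $H$ by $\bm x/P$, where $\bm x$ is uniform on $\{0,\dots,P-1\}^D$ conditioned on $\gcd(x_1,\dots,x_D,P)=1$. The condition has probability at least $1-\sum_{q\ge2}q^{-D}\ge1/2$, and it makes $k\mapsto z_k$ injective modulo $P$. Let $k-k'\ne0$ have order $q$ modulo $P$. Before conditioning, $z_k-z_{k'}$ is uniform on the grid $(q^{-1}\Z/\Z)^D$. The probability that $0<|z_k-z_{k'}|<r$ is then zero if $r\le1/q$, and at most $(3r)^D$ otherwise. After conditioning,
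\[
\Prob(|z_k-z_{k'}|<r)\le2(3r)^D\le(4r)^D.
\]
Lemmas~\ref{lem:scales} and~\ref{lem:cert} use no other property of the law of $H$. All points $\theta_n$ lie in $P^{-1}\Z$, so the argument for (i) applies.

For (iii), substitute $\xi_i=\cos(2\pi\theta_i)$. The $k$th basis function becomes the average of the $2^{\|k\|_0}$ exponentials with frequencies $(\pm k_1,\dots,\pm k_d)$. These frequency sets are disjoint, so the map from Chebyshev to Fourier coefficients is an $\ell_1$-isometry, and (i) gives the claim. \qed

\subsection{Key Transfer Lemmas}

Split $\bm W\bm\Psi$ into its multiscale rows $\bm A_1$ and its $s$ coherence-optimal rows $\bm A_2$. Suppose that there are finite complex measures $\nu_k$ on $\R^d$ such that, at all multiscale points,
\begin{equation}\label{eq:rep}
w\,\psi_k(\bm\xi(\theta))=\int e(\lambda\cdot\theta)\,d\nu_k(\lambda).
\end{equation}
Extend the coefficient vector $\bm y$ of $V$ by zero to the other lists. Then (\ref{eq:dual}) gives
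\begin{equation}\label{eq:transfer}
(\bm A_1^T\bm y)_k=\int V(z_\lambda)\,d\nu_k(\lambda).
\end{equation}
Because $|V|\le1$ everywhere, a perturbation of $\nu_k$ changes this integral by at most its total variation, which we denote by $\|\cdot\|$.

\begin{lem}\label{lem:complete}
Fix $a\in(0,1)$ and $C_1\ge1$, and let $P$ be large in terms of them. Assume that $\mu_\star\le C_1P^{a/4}$ and $16P^{-a/4}\le\gamma\le1$. Let $S=G\cup E$ be a partition determined by $S$, with $\E|E|\le C_1sP^{-2a}$. Then, outside an event of probability at most $2C_1P^{-a}$, the following implication holds. If for every $\sigma\in\{\pm1\}^G$ there is a complex $\bm y$ with $\|\bm y\|_2\le1$ and
\begin{equation}\label{eq:approx}
|(\bm A_1^T\bm y)_k-\sigma_k|\le\gamma/4\quad(k\in G),\qquad|(\bm A_1^T\bm y)_k|\le1-3\gamma/4\quad(k\notin G),
\end{equation}
then the design is $C/\gamma$-stable on $S$, with $C$ absolute.
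\end{lem}
\begin{proof}
By Markov's inequality, $|E|\le sP^{-a}$ except with probability $C_1P^{-a}$. If $s<P^a$, this means that $E$ is empty. Otherwise, Theorem~\ref{thm:rip} applies for large $P$ with $m=s$ and $t=\lceil sP^{-a/2}\rceil$. In either case, outside the stated event, all $\bm h\in\R^P$ satisfy
\[
\|\bm h_E\|_1\le|E|^{1/2}\|\bm h_E\|_2\le\frac{\gamma}{16}\|\bm h\|_1+C\|\bm A_2\bm h\|_2 .
\]
Apply (\ref{eq:approx}) with $\sigma_kh_k=|h_k|$ on $G$. Since $|\bm y^T\bm A_1\bm h|\le\|\bm A_1\bm h\|_2$,
\[
(1-\gamma/4)\|\bm h_G\|_1\le(1-3\gamma/4)\|\bm h_{G^c}\|_1+\|\bm A_1\bm h\|_2,
\]
and so $\|\bm h_G\|_1\le(\frac12-\frac\gamma8)\|\bm h\|_1+\|\bm A_1\bm h\|_2$. Adding the bounds for $E$ and $G$,
\[
\|\bm h_S\|_1\le\Big(\frac12-\frac\gamma{16}\Big)\|\bm h\|_1+C\|\bm W\bm\Psi\bm h\|_2 .
\]
For $\bm h=\hat{\bm c}-\bm c$, feasibility gives $\|\bm W\bm\Psi\bm h\|_2\le2\delta$, and minimality gives $\|\bm h\|_1\le2\|\bm h_S\|_1+2\|\bm c_{S^c}\|_1$. Therefore $\frac\gamma8\|\bm h\|_1\le2\|\bm c_{S^c}\|_1+4C\delta$.
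\end{proof}

If $G$ is empty, (\ref{eq:approx}) holds with $\bm y=0$, so we disregard that case below.

Near the origin, weighted Legendre polynomials are almost pure cosines whose amplitudes are at most one, uniformly in the degree. The proof of this is in Appendix A.

\begin{lem}\label{lem:legendre}
Let $k\ge0$ be an integer, $\lambda_k=(k^2+k+\frac12)^{1/2}$ and $0<\varphi_0\le1/2$. The orthonormal Legendre polynomial $\psi_k$ satisfies
\[
\frac{\sqrt\pi}{2}\sqrt{\cos\varphi}\;\psi_k(\sin\varphi)=\int_\R e^{\mathrm i\lambda\varphi}\,d(\nu_k^0+\nu_k^1)(\lambda)\qquad(|\varphi|\le\varphi_0),
\]
where $\nu_k^0$ is supported on $\{\pm\lambda_k\}$, $1-\frac2{k+1}\le\|\nu_k^0\|\le1$, and $\|\nu_k^1\|\le C\varphi_0^3$ with $C$ absolute.
\end{lem}

\subsection{Proof of Theorem~\ref{thm:dim}}

Bounded $P$ allows only finitely many bases, and these are covered by the last sentence of Section~\ref{sec:pcmethod}. We therefore take $P$ large, here and in the next proof.

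Call $k$ {\it regular} if $k\in\{0,1\}^d$ and $\|k\|_1=p$. Since $P\le(d+1)^p$, the proportion of the other indices is
\[
1-\prod_{i=0}^{p-1}\frac{d-i}{d+p-i}\le\frac{p^2}{d+1}\le p^2P^{-1/p}.
\]
Let $G$ be the set of regular elements of $S$, and let $a=1/(2p)$. Then $\E|E|\le p^2sP^{-2a}$, and (\ref{eq:mu}) gives $\mu_\star\le CP^{a/4}$.

Let $M_j$ be the sum of the moduli of the Fourier coefficients of $\psi_j(L\cos2\pi\theta)$. Thus $M_0=1$ and $M_1=\psi_1(L)$. We claim that
\[
M_1\ge4/3,\qquad M_j\le\tfrac34M_1^j\quad(2\le j\le p).
\]
For Legendre polynomials the coefficients are nonnegative \cite[\S4.9]{Sz}, so $M_j=\psi_j(1)=\sqrt{2j+1}$, and the claim holds. For Hermite polynomials, $M_1=L$ and $M_j/L^j\to(j!)^{-1/2}<3/4$ as $L\to\infty$. We fix $L=L(p)$ so that it holds there too.

Each $w\psi_k(\bm\xi(\theta))$ is a trigonometric polynomial, so (\ref{eq:rep}) holds. If $k$ is not regular, then $\|\nu_k\|=M_1^{-p}\prod_iM_{k_i}\le3/4$. If $k$ is regular, $\nu_k$ is the uniform probability measure on the $2^p$ points $(\pm k_1,\dots,\pm k_d)$. Let $\Lambda$ be the union of these disjoint sets over all regular $k$, and $\Sigma$ their union over $k\in G$. Both are $1$-separated, $|\Lambda|\le2^pP$ and $|\Sigma|\le2^ps$.

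Choose $D\ge24$ with $4/D<\min\{\epsilon,a/4\}$, and let $\gamma=cP^{-4/D}$ with $c$ small. Condition on $S$ and apply Lemma~\ref{lem:main}, prescribing the value $\sigma_k$ at all frequencies of each $k\in G$. By (\ref{eq:transfer}), $(\bm A_1^T\bm y)_k$ equals $\sigma_k$ on $G$. Its modulus is at most $1-\gamma$ at the other regular indices, and at most $3/4$ elsewhere. So (\ref{eq:approx}) holds for all $\sigma$ with probability at least $1-e^{-\beta}$. Lemma~\ref{lem:complete} gives the stability, and (\ref{eq:size}) gives the number of points. \qed

\subsection{Proof of Theorem~\ref{thm:order}}

Set
\[
a=\tfrac13\min\{\eta,1/d\},\quad\tau=\min\Big\{\frac a{12d},\frac\epsilon3\Big\},\quad D=\lceil30/\tau\rceil,\quad\varphi_0=P^{-\tau},\quad\Delta=P^{\tau+5/D}.
\]
By (\ref{eq:size}), all multiscale points have $2\pi\|\theta_n\|_\infty\le\varphi_0$ when $P$ is large. Taking products in Lemma~\ref{lem:legendre} gives (\ref{eq:rep}) with
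\[
\|\nu_k-\nu_k^0\|\le CP^{-3\tau},\qquad\nu_k^0=\nu^0_{k_1}\otimes\dots\otimes\nu^0_{k_d}.
\]
The measure $\nu_k^0$ has norm at most one and is supported on the $2^d$ points $(\pm\lambda_{k_1},\dots,\pm\lambda_{k_d})$. Let $\Lambda$ be the set of all $2^dP$ such points. From $j+\frac12\le\lambda_j\le j+1$ and $\lambda_{j+1}^2-\lambda_j^2=2j+2$ we get $\lambda_{j+1}-\lambda_j\ge1/2$. Hence $\Lambda$ is $\frac12$-separated.

Let $G$ consist of those $k\in S$ with $\min_ik_i\ge P^{3\tau}$ and with $\|k-k'\|_\infty\ge P^{3\tau}$ for all other $k'\in S$. The proportion of indices with a prescribed value of $k_i$ is at most $d/(p+d)\le dP^{-1/d}$. Given $k\in S$, any other index belongs to $S$ with probability at most $s/P\le P^{-\eta}$. Thus
\[
\E|E|\le Cs\big(P^{3\tau-1/d}+P^{3\tau d-\eta}\big)\le CsP^{-2a}.
\]

Let $\Sigma\subset\Lambda$ collect the frequencies of the indices in $G$. It has at most $2^ds$ elements and is $\frac12P^{3\tau}$-separated, hence $\Delta$-separated for large $P$. Condition on $S$ and apply Lemma~\ref{lem:main}. Its margin is at least $cP^{-2\tau-14/D}\ge cP^{-5\tau/2}=:\gamma$.

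For $k\in G$, prescribe the phases of $V$ at the atoms of $\nu_k^0$ so that $\int V(z_\lambda)\,d\nu_k^0(\lambda)=\sigma_k\|\nu_k^0\|$. Lemma~\ref{lem:legendre} gives $\|\nu_k^0\|\ge1-2dP^{-3\tau}$ for these $k$. By (\ref{eq:transfer}),
\[
|(\bm A_1^T\bm y)_k-\sigma_k|\le CP^{-3\tau}\quad(k\in G),\qquad|(\bm A_1^T\bm y)_k|\le1-\gamma+CP^{-3\tau}\quad(k\notin G).
\]
For large $P$ we have $CP^{-3\tau}\le\gamma/4$ and $\gamma\ge16P^{-a/4}$. Since $\mu_\star\le3^d$ and $1/\gamma\le CP^\epsilon$, Lemma~\ref{lem:complete} and (\ref{eq:size}) complete the proof. \qed

\subsection{Proof of Theorems~\ref{thm:worst} and~\ref{thm:lower}}

By linear programming duality, if $\bm c$ has support $S$ and solves (\ref{eq:bp}) with $\delta=0$, then some $\bm y\in\R^N$ satisfies
\begin{equation}\label{eq:lp}
\|\bm\Psi^T\bm y\|_\infty\le1,\qquad(\bm\Psi^T\bm y)_k=\operatorname{sign}c_k\quad(k\in S).
\end{equation}

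For Theorem~\ref{thm:worst}, note that $\psi_1^2=1+\rho\psi_2$, with $\rho=\sqrt2$ (Hermite) or $\rho=2/\sqrt5$ (Legendre). Fix the points, and let $X_i\in\R^N$ list the sampled values of $\psi_1(\xi_i)$. Give the span of these vectors the norm whose unit ball is the convex hull of the $\pm X_i$.

If $1+\psi_2(\xi_i)$ is recovered, take $\bm y$ from (\ref{eq:lp}). The functional $X\mapsto\sum_my_mX_i(m)X(m)$ equals $1+\rho$ at $X_i$ and has modulus at most one at each $X_j$ with $j\ne i$. Hence $\|X_i-X_j\|\ge\rho/(1+\rho)>2/5$ for all $j\ne i$. By comparing volumes, a unit ball of dimension at most $N$ contains at most $6^N$ points at mutual distance above $2/5$. So at most $6^N$ values of $i$ succeed, and averaging over the design proves Theorem~\ref{thm:worst}.

For Theorem~\ref{thm:lower}, write the sampling density as $qf$. By (\ref{eq:mu}), $\|q\|_{L^2(f)}=d^{o(1)}$ for both schemes. More samples cannot destroy recovery, so we may take $N=Rm$ with $m=\lfloor s/200\rfloor$ and $R=\lfloor c_2\log d\rfloor$. Here $c_2>0$ is chosen so that $(3^{-p}/4)^R\ge\zeta:=d^{-(1-\eta)/2}$. Split the samples into blocks $I_1,\dots,I_R$ of size $m$.

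We first show that, with probability $1-o(1)$,
\begin{equation}\label{eq:blocks}
\|\bm\Psi^T\bm y\|_\infty\le1\quad\text{implies}\quad\sum_{j=1}^R\|\bm y_{I_j}\|_2\le3 .
\end{equation}
Choose $n=\lfloor d/p\rfloor$ regular indices that involve disjoint variables. Under standard sampling their columns are independent copies of a vector $X$. The entries of $X$ are independent and symmetric, with variance one and fourth moment at most $3^p$. By the Paley--Zygmund inequality and symmetry, each block satisfies $\langle\bm y_{I_j},X_{I_j}\rangle\ge\|\bm y_{I_j}\|_2/2$ with probability at least $3^{-p}/4$. So if the sum in (\ref{eq:blocks}) exceeds $3$, the half-space $\{\langle\bm y,X\rangle>1\}$ has probability at least $\zeta$.

Half-spaces in $\R^N$ have VC dimension $N+1$. By the $\varepsilon$-net bound \cite{BEHW}, for $n\ge8/\zeta$, the probability that some half-space of measure at least $\zeta$ misses all $n$ columns is at most
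\[
2(2n+1)^{N+1}2^{-\zeta n/2}\le\exp\big(-c\,d^{(1+\eta)/2}\big).
\]
Under the density $qf$, the Cauchy--Schwarz inequality bounds this probability by $\|q\|_{L^2(f)}^N\exp(-\frac c2d^{(1+\eta)/2})$. This tends to zero because $N=O(d^\eta\log d)$, which proves (\ref{eq:blocks}).

Next let $\sigma=\operatorname{sign}\bm c$ and $u_\sigma=\sum_k\sigma_k\psi_k$, and let $\E_q$ denote expectation over one sample. Under $f$, the variable $Z=P^{-1}\sum_k\psi_k^2$ has mean one and variance $O(1/d)$, since two random indices share a variable with probability at most $p^2/d$. By Cauchy--Schwarz, $\E_qZ=1+o(1)$. The mean of $\E_qu_\sigma^2$ over $\sigma$ is $s\,\E_qZ$, so $\E_qu_\sigma^2\le20s$ with probability at least $9/10$.

Khintchine's inequality and Cauchy--Schwarz bound the mean of $\E_qu_\sigma^4$ over $\sigma$ by $d^{o(1)}s^2$. Apply Chebyshev's inequality given $\sigma$, and average over $\sigma$. Except with probability $Rd^{o(1)}/m=o(1)$, every block then satisfies $\|(\bm\Psi\sigma)_{I_j}\|_2^2\le m\E_qu_\sigma^2+ms$. When all these events occur, a vector $\bm y$ as in (\ref{eq:lp}) would give
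\[
s=\langle\bm y,\bm\Psi\sigma\rangle\le3\max_j\|(\bm\Psi\sigma)_{I_j}\|_2\le3\sqrt{21ms}<s.
\]
Recovery therefore has probability at most $1/10+o(1)$. Since $\log P\le p\log(d+1)$, we have $Rm\ge c_1s\log P$ for a suitable $c_1>0$. \qed

\section{Conclusions}

With multiscale sample points, $\ell_1$-minimization recovers trigonometric expansions on any given support from $O(s)$ values with high probability. The same holds on random supports for Hermite and Legendre expansions of fixed order, and for Legendre expansions in fixed dimension with $s\le P^{1-\eta}$. At fixed order and $s=\lfloor d^\eta\rfloor$, $0<\eta<1$, coherence-optimal sampling needs more samples by a factor of order $\log P$ at least.

Our constants are large, and we do not claim an improvement at the problem sizes tested in \cite{HD}. It remains open whether they can be made moderate. Hermite expansions of growing order are not covered, nor are bases in which $d$ and $p$ grow together.

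\section*{Appendix A: Proof of Lemma~\ref{lem:legendre}}

Let $y(\varphi)=\frac{\sqrt\pi}2\sqrt{\cos\varphi}\,\psi_k(\sin\varphi)$ and $\lambda=\lambda_k$. The normal form of Legendre's equation \cite[\S4.24]{Sz} is
\[
y''+\Big(\lambda^2+\frac{\tan^2\varphi}4\Big)y=0 .
\]
Put $Y=(y-\mathrm iy'/\lambda)e^{-\mathrm i\lambda\varphi}$. Then
\[
y=\operatorname{Re}\big(Ye^{\mathrm i\lambda\varphi}\big),\qquad Y'=\frac{\mathrm i\tan^2\varphi}{4\lambda}\,y\,e^{-\mathrm i\lambda\varphi}.
\]
Let $\nu_k^0$ have mass $Y(0)/2$ at $\lambda$ and $\overline{Y(0)}/2$ at $-\lambda$, so that $\|\nu_k^0\|=|Y(0)|$.

To bound this amplitude, let $b_m=4^{-m}\binom{2m}m$. Wallis' inequality in the form given in \cite{Kaz} states that
\[
\frac1{4m+2}<\frac\pi4b_m^2<\frac1{4m+1},
\]
and this also holds for $m=0$. If $k=2m$, then $|Y(0)|^2=\frac\pi4(4m+1)b_m^2$, which lies between $\frac{4m+1}{4m+2}$ and $1$. If $k=2m+1$, then
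\[
|Y(0)|^2=\frac\pi4b_{m+1}^2\,\frac{(4m+3)(2m+2)^2}{\lambda^2}.
\]
Here $(4m+3)(2m+2)^2=(4m+5)\lambda^2-\frac12$ and $\lambda\le2m+2$, so $|Y(0)|^2$ lies between $\frac{4m+3}{4m+6}$ and $1$. In both cases $1-\frac2{k+1}\le|Y(0)|\le1$.

For $|\varphi|\le1$ we have $|Y'|\le C\varphi^2|Y|$, because $\lambda\ge1/\sqrt2$. Gr\"onwall's inequality gives $|Y|\le C$. Hence $|Y'|\le C\varphi^2$ and $|Y-Y(0)|\le C|\varphi|^3$. Fix a smooth cutoff $\chi$ that equals one on $[-1,1]$ and is supported in $[-2,2]$. The function $t\mapsto\chi(t)(Y(\varphi_0t)-Y(0))$ has $C^1$-norm at most $C\varphi_0^3$. By Cauchy--Schwarz and Plancherel's theorem, it is the Fourier transform of a measure of total variation at most $C\varphi_0^3$. Rescaling to $\varphi=\varphi_0t$, multiplying by $e^{\mathrm i\lambda\varphi}$ and taking the real part do not increase that variation. The resulting measure is $\nu_k^1$. \qed

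\end{document}
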